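# Tight Worst-Case Bounds on Linear Programs for Pruning Decision Trees Under an Average-Depth Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a linear program must be, with auxiliary variables allowed, to describe exactly the prunings of a binary decision tree whose leaves have average depth at most $\mu$. The answer is governed by the numerator of $\mu$. Let $\mu=p/q$ be in lowest terms, with $C\log m\le\mu\le m/C$ and $q\le m/C$ for an absolute constant $C$. Then $\Theta(pm^2)$ inequalities are necessary and sufficient in the worst case over trees with $m$ terminal nodes. The lower bound persists if the program only has to minimize the usual squared error correctly. Over all trees and all $\mu$, the worst case is $\Theta(m^4)$, whereas a constraint on the number of leaves needs only $O(m^2)$ inequalities. For the complete binary tree, the worst case over $\mu$ is $m^3$ up to logarithmic factors.

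*Key words:* decision trees; pruning; integer programming; extended formulations

## 1. Introduction and Motivation

A decision tree is commonly grown until it overfits and is then pruned. Sherali, Hobeika, and Jeenanunta (2009) describe the prunings of a tree with $m$ terminal nodes by a totally unimodular system of linear size. Unconstrained pruning is therefore a small linear program, a fact that Nan et al. (2016) exploit for ensembles. Sherali et al. also propose several side-constraints, which in general destroy integrality. One of these, their constraint (15), requires the average depth of the leaves to be at most a parameter $\mu$.

We ask what it costs to restore integrality under this constraint. Lin et al. (1992) showed that pruning is NP-hard under a bound on the *expected* depth, where leaves are weighted by probabilities. The unweighted average is different, since its coefficients are dictated by the shape of the tree. A dynamic program can track the number of leaves and their total depth. The standard conversion of dynamic programs into flows (Martin et al. 1990) then gives a linear program with $O(m^4)$ inequalities. This seems extravagant for one structured constraint on a polytope of dimension $m-1$.

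The main contribution of this paper is to show that this order cannot be improved, and to identify what determines it.

1. Let $\mu=p/q$ be in lowest terms, with $C\log m\le\mu\le m/C$ and $q\le m/C$. The worst-case size of a smallest exact formulation is $\Theta(pm^2)$ (Proposition 6). Thus, in this range, moving from an integer $\mu$ to $\mu+1/q$ multiplies the worst case by $\Theta(q)$.
2. Over all $\mu$ and all trees of height at most $H$, where $2C^2\log m\le H\le m$, the worst case is $\Theta(m^3H)$ (Proposition 7).
3. The lower bound in item 1 also holds for programs that need only be correct for the squared-error objective (Proposition 8).
4. For the complete binary tree, the worst case over $\mu$ lies between $\Omega(m^3/\log^9m)$ and $O(m^3\log m)$ (Proposition 9).

Our lower bounds use the rectangle covering principle of Yannakakis (1991), studied in depth by Fiorini et al. (2013). Those authors show that its simplest form, the fooling set bound, never exceeds $(d+1)^2$ in dimension $d$, so that form cannot yield our results. Pokutta and Van Vyve (2013) prove a superpolynomial bound for knapsack polytopes, recently made exponential in arXiv:2612.35578, but they use freely chosen and exponentially large coefficients. Faenza et al. (2022) show that treewidth-based formulations are nearly optimal for certain specially constructed sets. A near-cubic bound for the spanning tree polytope appears in arXiv:2612.14834. We know of no earlier superlinear bound for the polytope studied here.

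Our results concern the size of formulations, not running times. Indeed, Alman and Vassilevska Williams (2026) have recently beaten the quadratic dynamic program for finding an optimal subtree of prescribed size.

Section 2 defines the polytope, proves the upper bound, and identifies a family of faces. Section 3 bounds the complexity of such faces, and §4 builds trees that have them. Section 5 gives a small example, and §6 concludes.

## 2. The Average-Depth Pruning Polytope

Let $T$ be a tree with root $0$ and $m$ terminal nodes, in which every nonterminal node has two children. Let $d(h)$ be the depth of node $h$. Logarithms are to base 2. In asymptotic statements, $m$ is sufficiently large and the implied constants are absolute.

Following Sherali et al. (2009), let $z_h\in\{0,1\}$ indicate that $h$ is a leaf of the pruned tree. A pruned tree is equally determined by its set $X$ of *split* nodes, which may be any set of nonterminal nodes closed under taking parents. The indicator vector of $X$ is
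$$y_h=1-\sum_{u\in C[h\to0]}z_u, \tag{1}$$
where $C[h\to0]$ is the chain from $h$ to the root, including both ends. Conversely, $z_0=1-y_0$ and $z_h=y_{\mathrm{parent}(h)}-y_h$, so we may use either set of coordinates.

Splitting $h$ replaces one leaf of depth $d(h)$ by two of depth $d(h)+1$. The number of leaves and their total depth are therefore
$$k(X)=|X|+1,\qquad D(X)=\sum_{h\in X}\bigl(d(h)+2\bigr).$$

**Definition 1.** For $\mu\ge0$, the polytope $P(T,\mu)$ is the convex hull of the pruned trees with $D(X)\le\mu\,k(X)$. The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set maps affinely onto $P$. Equations are not counted.

Passing to a face or to an affine image cannot increase $\operatorname{xc}$. For $\mu=p/q$ and a set $Y$ of nodes, put
$$\omega(Y)=\sum_{h\in Y}\bigl[q(d(h)+2)-p\bigr].$$
The average-depth constraint then reads $\omega(X)\le p$.

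**Proposition 1.** *If $\mu=p/q$ for integers $p\ge0$ and $q\ge1$, then $\operatorname{xc}(P(T,\mu))\le(2m-1)(2pm+1)$. If $T$ has height $H$, then $\operatorname{xc}(P(T,\mu))=O(m^3H)$ for every real $\mu\ge0$.*

*Proof.* Number the terminal nodes from left to right. If $h$ has terminal descendants $i+1,\dots,j$, represent it by an arc $(i,j)$. Pruned trees correspond to paths from $0$ to $m$ (Sherali et al. 2009, Proposition 3).

Give the arc of $h$ the length $qd(h)-p\ge-p$. A path is feasible exactly when its length is at most zero, and then all its partial lengths lie in $[-pm,pm]$. Form the acyclic network whose states consist of a position and a partial length in this range. It has at most $(2m-1)(2pm+1)$ arcs. The unit flows from $(0,0)$ to the states $(m,a)$ with $a\le0$ project onto $P(T,\mu)$, and their only inequalities are the nonnegativity constraints.

For real $\mu$, replace $\mu$ by the largest feasible ratio $D(X)/k(X)$. The polytope is unchanged, and the new numerator is at most $mH$. □

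Counting arcs instead of summing lengths gives $O(m^2)$ inequalities for a constraint on the number of leaves.

We next show how the single constraint $\omega(X)\le p$ can force several parts of a tree to make one choice each. Identify the integers $0,\dots,n-1$, where $n=a^L$, with the strings of $L$ digits in base $a$, most significant digit first.

**Definition 2.** A *selector system* consists of a set $X_0$ and of *units* $U_{i,\sigma}$, for $i=1,\dots,r$ and all strings $\sigma$ with $1\le|\sigma|\le L$. These are pairwise disjoint sets of nonterminal nodes with the following properties.

(i) $X_0$ is closed under taking parents, and each unit is connected.

(ii) The parent of the top node of $U_{i,\sigma}$ lies in $X_0$ if $|\sigma|=1$. Otherwise it lies in $U_{i,\sigma'}$, where $\sigma'$ is $\sigma$ without its last digit.

(iii) There is an odd integer $u$ such that, modulo $2^r$, we have $\omega(U_{i,\sigma})\equiv0$ if $|\sigma|<L$, and $\omega(U_{i,\sigma})\equiv u2^{i-1}$ if $|\sigma|=L$.

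For $x\in\{0,\dots,n-1\}^r$, let $X(x)$ be the union of $X_0$ and all $U_{i,\sigma}$ such that $\sigma$ is a prefix of $x_i$. Call $x$ *tight* if $\omega(X(x))=p$.

**Proposition 2.** *If a selector system has a tight vector, then some face of $P(T,\mu)$ projects onto*
$$\operatorname{conv}\{(\mathbf e_{x_1},\dots,\mathbf e_{x_r}):x\text{ is tight}\},$$
*where $\mathbf e_0,\dots,\mathbf e_{n-1}$ are the unit vectors of $\mathbb R^n$.*

*Proof.* Impose $\omega(X)=p$. Impose also $y_h=1$ on $X_0$, $y_h=0$ outside $X_0$ and the units, and $y_h=y_{\mathrm{parent}(h)}$ for every edge inside a unit. Each equation makes a valid inequality tight, so together they define a face.

For a vertex $X$ of this face, let $c_i$ count the units $U_{i,\sigma}\subseteq X$ with $|\sigma|=L$. Comparing $X$ with a tight vector and using (iii) gives
$$\sum_i c_i2^{i-1}\equiv2^r-1\pmod{2^r}.$$
If $c_i\ge2$, we may replace two terms $2^{i-1}$ by one term $2^i$, or delete both if $i=r$. This preserves the congruence and lowers the number of terms. The process can end only with all $c_i=1$. Hence $\sum_ic_i\ge r$, with equality exactly when all $c_i=1$.

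Pass to the face where equality holds. There, $X$ contains at least $rL$ units, with equality exactly when $X=X(x)$ for some $x$. Pass to that face too, and project onto the coordinates of the top nodes of the units with $|\sigma|=L$. □

## 3. Multiple-Choice Polytopes

Let $r\ge2$, and let $w_1,\dots,w_r$ be injective maps from $\{0,\dots,n-1\}$ to $\mathbb Z$. Define
$$V(b)=\Bigl\{x:\sum_iw_i(x_i)=b\Bigr\},\qquad Q(b)=\operatorname{conv}\{(\mathbf e_{x_1},\dots,\mathbf e_{x_r}):x\in V(b)\}.$$

**Definition 3.** A set $J\subseteq\{1,\dots,r\}$ is *small* if $|J|\le r/2$. An index $i$ is a *pivot* of $\delta\in\mathbb Z^r$ if no small set $J$ containing $i$ has $\sum_{j\in J}\delta_j=0$. The *difference* of $x$ and $x'$ is the vector with entries $\delta_i=w_i(x_i')-w_i(x_i)$. A subset of $V(b)$ is *separated* if the difference of any two distinct members has a pivot.

**Proposition 3.** *For each $r\ge2$ there is a constant $c_r>0$, independent of $n$, $b$, and the weights, such that every nonempty separated set $V'\subseteq V(b)$ satisfies*
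$$\operatorname{xc}(Q(b))+1\ge c_r|V'|.$$

*Proof.* See the appendix. □

We need weights that admit a large separated set and also fit into a tree of linear size. The next result builds them from increments that shrink rapidly along the binary expansion of $x$.

**Proposition 4.** *Let $r=91$ and $n=2^L\ge2$. Let $\ell,q\in\{1,\dots,n\}$, and let $p$ be coprime to $q$. There are integers*
$$0\le\eta_{i,\sigma}\le\frac{q}{r\,16^{|\sigma|}},\qquad 0\le\xi_{i,\sigma}\le\frac{\ell}{16^{|\sigma|}}\qquad(1\le i\le r,\ 1\le|\sigma|\le L) \tag{2}$$
*with the following property. Let $\eta_i(x)$ and $\xi_i(x)$ be their sums over the nonempty prefixes $\sigma$ of $x$, and set*
$$w_i(x)=q\bigl(x+n\xi_i(x)\bigr)-p\,\eta_i(x). \tag{3}$$
*Then each $w_i$ is injective, and some $V(b)$ contains a separated set of size $\Omega(n^2\ell q)$.*

*Proof.* Put $Z=n\ell q\le n^3$. For vectors $x,x'$ and a set $J$ of indices, let $\Delta x$, $\Delta\eta$, and $\Delta\xi$ be the sums over $i\in J$ of $x_i'-x_i$, of $\eta_i(x_i')-\eta_i(x_i)$, and of $\xi_i(x_i')-\xi_i(x_i)$.

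By (2), $0\le\sum_i\eta_i(x_i)<q$, and so $|\Delta\eta|<q$. Since $p$ and $q$ are coprime,
$$\sum_{i\in J}\delta_i=0\quad\Longleftrightarrow\quad\Delta\eta=0\ \text{ and }\ \Delta x+n\Delta\xi=0. \tag{4}$$
Taking $|J|=1$ shows that $w_i$ is injective. Also, $0\le x+n\xi_i(x)<2n\ell$, so $\sum_iw_i(x_i)$ takes at most $2rZ$ values.

*Choosing the increments.* Draw the numbers in (2) independently and uniformly from their ranges. Draw $x$ and $x'$ independently and uniformly as well. Fix $J$ with $|J|=10$. Let $t_i$ be the first position at which $x_i$ and $x_i'$ differ, with $t_i=L+1$ if they agree. Put $t=\min_{i\in J}t_i$, so that $\Pr[t\ge j]=1024^{-(j-1)}$ for $1\le j\le L+1$.

Condition on all the $t_i$, and suppose that $t=t_{i_0}\le L$. Given $x$ and $x'$, the sums $\Delta\eta$ and $\Delta\xi$ are independent, and their laws depend only on the $t_i$. Hence $\Delta x$, $\Delta\eta$, and $\Delta\xi$ are conditionally independent.

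The increments of the length-$t$ prefix of $x_{i_0}$ do not cancel. Thus $\Delta\eta$ takes any given value with probability at most $r16^t/q$, and $\Delta\xi$ does so with probability at most $16^t/\ell$. The last $L-t$ digits of $x_{i_0}$ remain uniform and independent of all other digits. Thus $\Delta x\equiv0\pmod n$ has probability at most $2^t/n$.

Altogether, event (4) has probability at most
$$n^{-10}+\sum_{t\ge1}1024^{-(t-1)}\,\frac{r\,512^t}{Z}=O(1/Z).$$
By summing over the sets $J$ of size 10, we can fix the increments so that this bound holds for all such $J$, with only $x$ and $x'$ random.

By the Cauchy–Schwarz inequality, zero is a most likely value of the difference of two independent, identically distributed variables. Consequently, for every integer $c$,
$$\Pr\Bigl[\sum_{i\in J}\delta_i=c\Bigr]\le\begin{cases}1/n&\text{if }|J|\ge1,\\ O(1/Z)&\text{if }|J|\ge10.\end{cases} \tag{5}$$
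Here we condition on all but one, or all but ten, of the indices of $J$. The first bound uses injectivity.

*Extracting a separated set.* If $\delta$ has no pivot, then small zero-sum sets cover $\{1,\dots,91\}$. Fix a minimal cover $J_1,\dots,J_e$ by small sets. The sets $N_j=J_j\setminus(J_1\cup\dots\cup J_{j-1})$ are nonempty, have at most 45 elements, and partition the indices. In particular, $e\ge3$.

Reveal the entries of $\delta$ on $N_1,N_2,\dots$ in turn. For $J_j$ to have zero sum, the sum on $N_j$ must take an already determined value, so (5) applies at each step. There are two cases.

- If $e\ge7$, all the sums vanish with probability at most $n^{-7}\le1/(nZ^2)$.
- If $e\le6$, at least 46 indices lie outside the largest $N_j$. Two of the sets therefore have at least 10 elements, and a third is nonempty. The probability is again $O(1/(nZ^2))$.

There are only constantly many covers. Hence the pairs $(x,x')$ whose difference has no pivot, including those with $x=x'$, form a fraction $O(1/(nZ^2))$ of all pairs.

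By Turán's theorem, a graph with $\nu$ vertices and average degree $\bar d$ has an independent set of size at least $\nu/(\bar d+1)$. We obtain $\Omega(nZ^2)$ vectors whose pairwise differences all have pivots. At least a fraction $1/(2rZ)$ of them lie in a single $V(b)$. □

## 4. Lower Bounds for Pruning

### 4.1. Worst-Case Trees

We first show that the size and the total depth of a subtree can be adjusted independently.

**Proposition 5.** *Let $s\ge2$ and $\kappa$ be integers with $4\log s\le\kappa\le s/8$. For every integer $E\in[s\kappa/4,\,s\kappa/2]$, there is a binary tree with $s$ nonterminal nodes whose depths are at most $\kappa$ and add up to $E$.*

*Proof.* Numbers $a_0,\dots,a_\kappa$ of nonterminal nodes per level are realizable whenever $a_0=1$ and $0\le a_{j+1}\le2a_j$. Begin by filling the levels from the top. The depth sum is then at most $s\log s\le s\kappa/4$.

While some $j<\kappa$ has $a_{j+1}\le2a_j-3$, decrease $a_j$ by one and increase $a_{j+1}$ by one. This preserves realizability and raises the depth sum by exactly one.

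At termination, $a_j-2\le(a_{j+1}-2)/2$ for all $j<\kappa$, so $a_j\le2+s2^{j-\kappa}$. The hypotheses imply $\kappa\ge8$, and hence
$$\sum_j(\kappa-j)a_j\le\kappa(\kappa+1)+2s\le s\kappa/2.$$
The final depth sum is at least $s\kappa/2$, so the process has passed through $E$. □

We call a tree with $s$ nonterminal nodes whose depths add up to $E$ an *$(s,E)$-block*.

**Proposition 6.** *There is an absolute constant $C\ge4$ with the following property. Let $\mu=p/q$ be in lowest terms, with $C\log m\le\mu\le m/C$ and $q\le m/C$. Then the maximum of $\operatorname{xc}(P(T,\mu))$ over trees with $m$ terminal nodes is $\Theta(pm^2)$. This order is attained by a tree of height at most $4\mu$.*

*Proof.* Proposition 1 gives the upper bound. For the lower bound, put $r=91$, $M=2^r$, and $\ell=\lfloor\mu/2\rfloor$. Let $n=2^L$ be the least power of two that is at least $m/C$. For large $C$ we have
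$$q,\mu\le n\le2m/C,\qquad 4L\le4\log m\le\ell,\qquad\mu\le3\ell.$$
Take the increments, the target $b$, and the separated set $V'$ from Proposition 4.

*The skeleton.* In this description, children left unspecified are terminal. Reserve the left child of the root for a block called the *ballast*. The right child begins a path of $\lceil\mu\rceil$ nodes, the last of which is the root of a complete binary tree of height 7. Of its 128 bottom nodes, 91 are *forks*, one for each index $i$, and one more is reserved for padding. Let $X_0$ consist of the nonterminal nodes described so far, including the forks and those of the ballast, but excluding the padding.

Each unit $U_{i,\sigma}$ has a top node whose two children are a new fork and the root of a block. The unit consists of the top node, this fork, and the nonterminal nodes of the block. The children of the $i$th fork of $X_0$ are the top nodes of $U_{i,0}$ and $U_{i,1}$. For $|\sigma|<L$, the children of the fork of $U_{i,\sigma}$ are the top nodes of $U_{i,\sigma0}$ and $U_{i,\sigma1}$.

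A unit with $|\sigma|=t$ has its top node at depth $e_t=\lceil\mu\rceil+6+2t$. If it carries an $(s,E)$-block, then
$$\omega(U_{i,\sigma})=q(2e_t+5)-2p+s\bigl[q(e_t+3)-p\bigr]+qE. \tag{6}$$

*The blocks.* Define
$$s_t=16\Bigl\lceil2M\Bigl(\frac n{4^t}+\frac n{2^t\ell}+\sqrt{n/2^t}\Bigr)\Bigr\rceil,\qquad\kappa_t=\min\{\ell,\,s_t/8\},\qquad R_t=\frac{n\ell}{16^t}+\frac n{2^t}\ge1.$$
Since $\ell\le n$, both $s_t\ell$ and $s_t^2/8$ are at least $32MR_t$. Together with $L\le\ell$, this gives
$$s_t\kappa_t\ge32MR_t,\qquad\sum_{t=1}^L2^ts_t\le384Mn. \tag{7}$$

The coefficients of $s$ and $E$ in (6) are coprime. We can therefore choose integers
$$s_{i,t}\in[s_t,\,s_t+M),\qquad E_{i,t}\in[3s_t\kappa_t/8,\ 3s_t\kappa_t/8+M)$$
for which the value $\omega_{i,t}$ of (6) is congruent modulo $M$ to $0$ if $t<L$, and to $2^{i-1}$ if $t=L$. For a string $\sigma$ of length $t$ with last digit $\sigma_t$, give $U_{i,\sigma}$ a block with
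$$s=s_{i,t}+M\eta_{i,\sigma},\qquad E=E_{i,t}+M\bigl(\sigma_t2^{L-t}+n\xi_{i,\sigma}-(e_t+3)\eta_{i,\sigma}\bigr).$$

We check that Proposition 5 supplies this block with $\kappa=\kappa_t$.

- By (2), $s_t\le s\le s_t+M(1+n/4^t)\le5s_t/4$.
- Both $\sigma_t2^{L-t}+n\xi_{i,\sigma}$ and $(e_t+3)\eta_{i,\sigma}$ lie in $[0,R_t]$, the latter because $e_t+3\le2\mu\le6\ell$. By (7), $|E-3s_t\kappa_t/8|\le2MR_t\le s_t\kappa_t/16$. Hence $E\in[s\kappa_t/4,\,s\kappa_t/2]$.
- We have $4\log s\le s_t/8$ because $s_t\ge32M$. For large $C$, (7) gives $s\le m$, so $4\log s\le\ell$. Hence $4\log s\le\kappa_t\le s/8$.

Substitution in (6) yields
$$\omega(U_{i,\sigma})=\omega_{i,t}+M\bigl[q(\sigma_t2^{L-t}+n\xi_{i,\sigma})-p\eta_{i,\sigma}\bigr].$$
We thus have a selector system with $u=1$, and by (3),
$$\omega(X(x))=\text{constant}+M\sum_iw_i(x_i). \tag{8}$$

*The ballast.* By (7), at most $An$ nonterminal nodes lie outside the ballast and the padding, where the positive integer $A$ does not depend on $C$. For large $C$, each of them has $d(h)+2\le e_L+\ell+3\le2\mu$.

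Fix $x^*\in V'$, and let $Y$ be the part of $X(x^*)$ outside the ballast. Choose an integer $s\in[30An,\,30An+q)$ such that $q$ divides $s+|Y|+1$. Define the integer
$$E=\mu(s+|Y|+1)-D(Y)-3s.$$
Since $0\le D(Y)\le2\mu|Y|$, we have $|E-\mu s|\le\mu(|Y|+1)+3s\le\mu s/5$ for large $C$. Proposition 5 with $\kappa=\lceil3\mu\rceil$ therefore provides an $(s,E)$-block, which we take as the ballast.

The root of the ballast has depth one, so the ballast adds $s$ leaves and $E+3s$ to the total depth. Hence $x^*$ is tight. By (8), the tight vectors are exactly those of $V(b)$.

*Conclusion.* We have used at most $32An\le64Am/C$ nonterminal nodes, which is less than $m$ for large $C$. At the padding node, attach a tree of minimum height that brings the number of terminal nodes to $m$. The resulting tree has height at most $4\mu$. Propositions 2–4 give
$$\operatorname{xc}(P(T,\mu))\ge\operatorname{xc}(Q(b))=\Omega(n^2\ell q)=\Omega(pm^2).\qquad\square$$

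**Remark 1.** Some restriction on $q$ is unavoidable. If $\mu$ is an integer and $q>m$, then $P(T,\mu+1/q)=P(T,\mu)$.

**Proposition 7.** *Let $2C^2\log m\le H\le m$. The maximum of $\operatorname{xc}(P(T,\mu))$ over all $\mu\ge0$ and all trees with $m$ terminal nodes and height at most $H$ is $\Theta(m^3H)$. Without a height restriction, it is $\Theta(m^4)$.*

*Proof.* Apply Proposition 6 with $q=\lfloor m/C\rfloor$ and $\mu=\lfloor H/C\rfloor-1/q$. The numerator $p=q\lfloor H/C\rfloor-1$ is coprime to $q$ and is $\Omega(mH)$. Moreover, $4\mu\le H$. Proposition 1 gives the matching upper bound. For the last assertion, take $H=m$. □

### 4.2. The Squared-Error Objective

One might hope for a smaller program by using the fact that a split never increases the training error. Let $f(h)$ be the sum of squared deviations from their mean of the responses that reach node $h$. Up to a positive factor, this is the error function (5) of Sherali et al. (2009) with one dependent variable.

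**Proposition 8.** *Let $\mu$ satisfy the hypotheses of Proposition 6, and let $T$ be the tree constructed there. Fix a linear system and an affine map from its solutions to $z$-space. Suppose that, for every training set with one observation per terminal node, the minimum of $\sum_hf(h)z_h$ over the system equals its minimum over $P(T,\mu)$. Then the system has $\Omega(pm^2)$ inequalities.*

*Proof.* Let the children of $h$ contain $m_1$ and $m_2$ observations, with means $\bar Y_1$ and $\bar Y_2$. Splitting $h$ lowers the error by
$$g_h=\frac{m_1m_2}{m_1+m_2}(\bar Y_1-\bar Y_2)^2.$$
By choosing the means from the root downward, we can realize any vector $g\ge0$ on the nonterminal nodes. Since $f(u)$ is the sum of $g_h$ over the subtree of $u$, equation (1) gives $\sum_hf(h)z_h=\sum_hg_h(1-y_h)$ for every real vector $z$.

Let $P'$ be the image of the system in $y$-space, and let $R$ be its number of inequalities. Every $g\ge0$ has the same maximum over $P'$ and over $P=P(T,\mu)$. Therefore $P'-\mathbb R_+^{m-1}=P-\mathbb R_+^{m-1}$, and this polyhedron has a formulation with $R+m-1$ inequalities.

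Take $g_h=d(h)+2-\mu$ for $h\notin X_0$, which is positive by construction. For $h\in X_0$, take $g_h$ larger than the sum of these values. The pruned trees in $P$ that maximize $g\cdot y$ are those with $X\supseteq X_0$ and $\omega(X)=p$. Because $g>0$, their convex hull is also a face of $P-\mathbb R_+^{m-1}$. It contains the face of Proposition 2, so $R+m-1\ge\operatorname{xc}(Q(b))=\Omega(pm^2)$. □

### 4.3. Complete Binary Trees

The trees above have carefully designed shapes. At logarithmic height, nearly the same bound holds for the most regular shape.

**Proposition 9.** *Let $T$ be the complete binary tree with $m=2^H$ terminal nodes. Then $\operatorname{xc}(P(T,\mu))$ is $O(m^3\log m)$ for every $\mu\ge0$, and it is $\Omega(m^3/\log^9m)$ for some $\mu$.*

*Proof.* The upper bound is Proposition 1. Let $B=2^\beta$ be the least power of two that is at least $H$. Let $L$ be the largest integer with $2^{15}B^{L+2}\le m$, and put $n=(B-1)^L$. Since $L\le B/2$, we have $n\ge B^L/2=\Omega(m/\log^3m)$.

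*The weights.* Take $r=5$ and $w_i(x)=(15n+i)x$. The difference of $x$ and $x'$ has zero sum on $J$ exactly when
$$\sum_{i\in J}(x_i'-x_i)=\sum_{i\in J}i(x_i'-x_i)=0.$$
For $|J|\le2$, this forces $x_i'=x_i$ throughout $J$. Hence every index at which $x$ and $x'$ differ is a pivot, and every $V(b)$ is separated. At most $75n^2$ targets $b$ occur, so one of them has $|V(b)|\ge n^3/75$. Fix $x^*\in V(b)$.

*The units.* Choose five of the 32 nodes of depth 5 as *level-0 nodes*, one for each $i$. The *crown* of a level-$t$ node consists of that node and its descendants fewer than $\beta$ steps below it. Of its $B$ descendants exactly $\beta$ steps below, the last is the root of a subtree called its *reservoir*. If $t<L$, the others are level-$(t+1)$ nodes, labeled by the digits $0,\dots,B-2$. Level-$t$ nodes are thereby indexed by pairs $(i,\sigma)$ with $|\sigma|=t$.

For $t\ge1$, let $U_{i,\sigma}$ consist of the crown, all reservoir nodes of depth less than $H-i$, and
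$$a_{i,t}+32\,\sigma_t(B-1)^{L-t}$$
reservoir nodes of depth $H-i$. Here $a_{i,t}\in\{0,\dots,31\}$ is chosen so that $|U_{i,\sigma}|$ is congruent modulo 32 to $0$ if $t<L$, and to $2^{i-1}$ if $t=L$. There is room for this, because the reservoir has at least $m/(2^{10}B^{t+1})\ge32B^{L-t+1}$ nodes of depth $H-i$. For any fixed $X_0$,
$$k(X(x))=\text{constant}+32\sum_ix_i,\qquad D(X(x))=\text{constant}+32\sum_i(H+2-i)x_i. \tag{9}$$

*The parameter.* Place in $X_0$ all nodes of depth less than 5 and the five level-0 crowns. So far, $|X(x^*)|\le m/4$. Add three nodes from a sixth subtree rooted at depth 5. Then add enough nodes from the other 26 subtrees, in breadth-first order, to make $k(X(x^*))=m/2$.

The three nodes can have depths $5,6,6$ or $5,6,7$, so we can make $p=D(X(x^*))$ odd. Put $q=m/2$ and $\mu=p/q$. Since $32$ divides $q$, we have $\omega(Y)\equiv-p|Y|\pmod{32}$ for every $Y$. We therefore have a selector system with $u=-p$, and $x^*$ is tight.

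For any tight $x$, the number $k(X(x))$ is a positive multiple of $q$. It is less than $m$, since the sixth subtree is not fully split. Thus $k(X(x))=q$ and $D(X(x))=p$. By (9), the tight vectors are exactly those of $V(b)$. Propositions 2 and 3 give $\operatorname{xc}(P(T,\mu))=\Omega(n^3)$. □

## 5. Illustrative Example

Consider the tree of Sherali et al. (2009, §4), and take $\mu=5/2$. The constraint is $\omega(X)\le5$, and the error at the root is 38.

| Nonterminal node $h$ | 0 | 1 | 2 | 3 | 5 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| Parent | – | 0 | 0 | 1 | 2 | 3 | 5 |
| Decrease in error | 9 | 6 | 1 | 3 | 2 | 1 | 4 |
| $\omega(\{h\})$ | −1 | 1 | 1 | 3 | 3 | 5 | 5 |

The maximal feasible sets are $\{0,1,2,3\}$ and $\{0,1,2,5\}$, with errors 19 and 20. If the constraint is simply appended to the totally unimodular system, the relaxation also admits the first set together with $y_5=y_9=1/8$. This point has error 18.25. Further inequalities or variables are thus needed even here, and the network of Proposition 1 supplies them.

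## 6. Summary and Conclusions

For $\mu=p/q$ in lowest terms, with $C\log m\le\mu\le m/C$ and $q\le m/C$, an exact linear program for average-depth pruning needs $\Theta(pm^2)$ inequalities in the worst case. The shortest-path model of Sherali et al. (2009), equipped with one counter, is therefore optimal up to a constant factor in this range. The worst case over all trees and parameters is quartic. For complete binary trees, it is cubic up to logarithmic factors.

The constants in our proofs are very large, so the results are asymptotic and do not conflict with fast solution of moderate instances by branch-and-bound. We have not determined the logarithmic factor for complete trees, or the dependence on $\mu$ outside the stated range.

## Appendix. Proof of Proposition 3

For each point of $V'$, we construct a random face that omits it. We then show that one inequality of a formulation can account, in expectation, for only a bounded number of these omissions. Random dilation modulo one is a classical device (Erdős 1965), and Step 5 follows the pattern of the sunflower lemma (Erdős and Rado 1960).

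Identify $x\in V(b)$ with the vector $v=(w_1(x_1),\dots,w_r(x_r))\in\mathbb Z^r$. Write $\|\cdot\|$ for the distance to the nearest integer, and put $e(\alpha)=\exp(2\pi\sqrt{-1}\,\alpha)$. All constants below depend only on $r$.

**Step 1: A trigonometric polynomial.** Put $\varepsilon=1/(4r)$. Choose an integer $N\ge1$ such that $\gamma=(2N+1)^{-r}-\cos^{2N}(\pi\varepsilon)>0$. With $\Lambda=\{-N,\dots,N\}^r$, write
$$\Phi(u)=\prod_{i=1}^r\cos^{2N}(\pi u_i)-\cos^{2N}(\pi\varepsilon)=\sum_{\lambda\in\Lambda}\varphi_\lambda\,e(\lambda\cdot u).$$
The binomial theorem gives $\varphi_0\ge\gamma$, $\varphi_\lambda\ge0$, and $\sum_\lambda\varphi_\lambda\le1$. Moreover, $\Phi\le1$ everywhere, and $\Phi(u)\le0$ unless $\|u_i\|\le\varepsilon$ for all $i$.

The *type* of $\delta\in\mathbb Z^r$ is the set $\{\lambda\in\Lambda:\lambda\cdot\delta=0\}$. Let $\mathcal T$ be the finite set of types of vectors that have a pivot. For each $\tau\in\mathcal T$, fix such a vector $\delta^\tau$ of type $\tau$, and fix a pivot $i(\tau)$ of it. Singletons are small, so $\delta^\tau_{i(\tau)}\ne0$.

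**Step 2: A code for the types.** Put $\rho=r+1$. We claim that there are an integer $K$ and reals $\beta_j^\tau$, for $j=1,\dots,K$, such that the vectors $a_j^\tau=\beta_j^\tau\delta^\tau$ have the following two properties.

(A) For every $\tau$, we have $\|a^\tau_{j,i(\tau)}\|>\varepsilon$ for more than $\rho$ indices $j$.

(B) Let $\psi:\{1,\dots,r\}\to\mathcal T$ satisfy $\sum_{i\in\psi^{-1}(\tau)}\delta_i^\tau\ne0$ for some $\tau$. Then $\|\sum_ia_{j,i}^{\psi(i)}\|>1/4$ for more than $r\rho$ indices $j$.

To see this, choose the $\beta_j^\tau$ independently and uniformly in $[0,1]$. Each quantity inside a norm is a nontrivial integer combination of the $\beta_j^\tau$ for one $j$. It is therefore uniform modulo one, and its norm exceeds $1/4$ with probability $1/2$, independently over $j$. The number of conditions does not depend on $K$, so for large $K$ they all hold with positive probability. Fix such a choice.

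**Step 3: The faces.** Let $\theta\in[0,1]^K$. An integer $u$ has *label $\tau$ at position $i$* if $\|\theta_ju-a_{j,i}^\tau\|\le\varepsilon$ for all but at most $\rho$ indices $j$. Define
$$g_i(u)=\begin{cases}1&\text{if $u$ has a label $\tau$ at position $i$ with $i(\tau)=i$},\\ 0&\text{if $u$ has a label at position $i$, but none of that kind},\\ -r&\text{if $u$ has no label at position $i$}.\end{cases}$$
We claim that for every $v\in V'$,
$$\sum_ig_i(v_i'-v_i)\le1\qquad\text{for all }v'\in V(b). \tag{10}$$

This is clear if some entry of $v'-v$ has no label. Otherwise, choose a label $\psi(i)$ for each entry, taking one with pivot $i$ whenever possible. The entries of $v'-v$ sum to zero. Hence $\|\sum_ia_{j,i}^{\psi(i)}\|\le r\varepsilon=1/4$ for all but at most $r\rho$ indices $j$.

By (B), each $\delta^\tau$ has zero sum on the class $\psi^{-1}(\tau)$. If $g_i(v_i'-v_i)=1$, then the class of $\tau=\psi(i)$ contains the pivot $i(\tau)$, so it has more than $r/2$ elements. Two such indices $i$ would give two disjoint classes of this size, which is impossible. This proves (10).

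The left side of (10) is linear in the coordinates of $Q(b)$, so (10) is a valid inequality for $Q(b)$. Let $F(v,\theta)$ be the set of $v'\in V(b)$ at which it is tight. By (A), $g_i(0)\le0$ for all $i$, so $v\notin F(v,\theta)$. On the other hand, if all entries of $v'-v$ share a label, then the left side of (10) is at least one, and $v'\in F(v,\theta)$.

**Step 4: The face meets large homogeneous sets.** Call a subset of $V'$ *homogeneous* if all differences of distinct members have the same type. Singletons are homogeneous. We claim that if $G$ is homogeneous, $v\in G$, and $\theta$ is uniform, then
$$\Pr[F(v,\theta)\cap G=\varnothing]\le A_1|G|^{-(r+2)} \tag{11}$$
for a constant $A_1\ge1$.

We may assume $|G|\ge2$. The common type $\tau$ belongs to $\mathcal T$, because $V'$ is separated. Put $Y_0=\{v'-v:v'\in G\setminus\{v\}\}$. For a nonempty $Y\subseteq Y_0$,
$$\sum_{\delta\in Y}\Phi(\theta_j\delta-a_j^\tau)=\sum_{\lambda\in\Lambda}\varphi_\lambda\,e(-\lambda\cdot a_j^\tau)\sum_{\delta\in Y}e(\theta_j\,\lambda\cdot\delta).$$

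The terms with $\lambda\in\tau$ add up to a constant that is at least $\gamma|Y|$. For $\lambda\notin\tau$, homogeneity makes the integers $\lambda\cdot\delta$, $\delta\in Y$, distinct. The inner sum then has $L^2$-norm $\sqrt{|Y|}$ as a function of $\theta_j$. The terms with $\lambda\notin\tau$ therefore have total $L^2$-norm at most $\sqrt{|Y|}$.

By Chebyshev's inequality, the left side is at least $\gamma|Y|/2$, except with probability at most $4/(\gamma^2|Y|)$. When it is that large, at least $\gamma|Y|/2$ members of $Y$ satisfy
$$\|\theta_j\delta_i-a_{j,i}^\tau\|\le\varepsilon\qquad\text{for all }i. \tag{12}$$

Now reveal $\theta_1,\dots,\theta_K$ in turn. If at least a fraction $\gamma/2$ of $Y_{j-1}$ satisfies (12), let $Y_j$ consist of those members. Otherwise, declare step $j$ a *failure* and put $Y_j=Y_{j-1}$.

We always have $|Y_j|\ge(\gamma/2)^K|Y_0|>0$. Given the past, each step therefore fails with probability at most $A_2/|Y_0|$, for a constant $A_2$. The probability of more than $\rho$ failures is at most $2^K(A_2/|Y_0|)^{r+2}$. If there are at most $\rho$ failures, any member of $Y_K$ has label $\tau$ at every position, so $F(v,\theta)$ meets $G$. This proves (11).

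**Step 5: Few points lie only in small homogeneous sets.** Suppose that $W\subseteq V'$ has affine dimension at most $j$ and has no homogeneous subset with more than $t\ge1$ elements. We show by induction on $j$ that
$$|W|\le(|\Lambda|t)^j.$$

This is trivial if $|W|\le1$. Otherwise, let $\tau$ be the set of $\lambda\in\Lambda$ for which $\lambda\cdot v$ is constant on $W$. Then $\tau\ne\Lambda$, because $\Lambda$ contains the unit vectors. Choose a maximal $G\subseteq W$ on which every $\lambda\in\Lambda\setminus\tau$ is injective. This set is homogeneous, so $|G|\le t$.

By maximality, every point of $W$ agrees with some point of $G$ on some $\lambda\in\Lambda\setminus\tau$. Hence $W$ is covered by at most $|\Lambda|t$ subsets of affine dimension at most $j-1$, which completes the induction.

Let $S\subseteq V'$. For $v\in S$, let $t(v)$ be the largest size of a homogeneous subset of $S$ that contains $v$. The set $\{v\in S:t(v)=t\}$ has no homogeneous subset with more than $t$ elements, so it has at most $(|\Lambda|t)^r$ members. By (11),
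$$\sum_{v\in S}\Pr[F(v,\theta)\cap S=\varnothing]\le A_1\sum_{t\ge1}\frac{(|\Lambda|t)^r}{t^{r+2}}\le2A_1|\Lambda|^r. \tag{13}$$

**Step 6: Counting inequalities.** Consider a formulation of $Q(b)$ with $R$ inequalities, and fix a feasible preimage of the vertex belonging to each $v\in V'$. For $j=1,\dots,R$, let $S_j$ be the set of $v\in V'$ whose preimage satisfies the $j$th inequality strictly. Put $S_0=V'$.

We claim that for every $v\in V'$ and every $\theta$, some $S_j$ contains $v$ and misses $F(v,\theta)$. If $F(v,\theta)$ is empty, take $S_0$. Otherwise, equality in (10) defines a nonempty face of the formulation, and this face is obtained by turning some of the $R$ inequalities into equations. The preimage of $v$ lies outside the face, so one of those inequalities is strict there. That inequality is tight at the preimages of all points of $F(v,\theta)$, which proves the claim.

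Taking probabilities, summing over $v$, and applying (13) to each $S_j$, we obtain
$$|V'|\le\sum_{j=0}^R\sum_{v\in S_j}\Pr[F(v,\theta)\cap S_j=\varnothing]\le2A_1|\Lambda|^r(R+1).\qquad\square$$

## References

Alman, J., V. Vassilevska Williams. 2026. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

arXiv:2612.14834. 2026. A near-cubic lower bound on the extension complexity of the spanning tree polytope. Preprint.

arXiv:2612.35578. 2026. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint.

Erdős, P. 1965. Extremal problems in number theory. *Proc. Sympos. Pure Math.* **8** 181–189.

Erdős, P., R. Rado. 1960. Intersection theorems for systems of sets. *J. London Math. Soc.* **35** 85–90.

Faenza, Y., G. Muñoz, S. Pokutta. 2022. New limits of treewidth-based tractability in optimization. *Math. Programming* **191** 559–594.

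Fiorini, S., V. Kaibel, K. Pashkovich, D. O. Theis. 2013. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Math.* **313**(1) 67–83.

Lin, J., J. A. Storer, M. Cohn. 1992. Optimal pruning for tree-structured vector quantization. *Inform. Processing Management* **28** 723–733.

Martin, R. K., R. L. Rardin, B. A. Campbell. 1990. Polyhedral characterization of discrete dynamic programming. *Oper. Res.* **38**(1) 127–138.

Nan, F., J. Wang, V. Saligrama. 2016. Optimally pruning decision tree ensembles with feature cost. arXiv:1601.00955.

Pokutta, S., M. Van Vyve. 2013. A note on the extension complexity of the knapsack polytope. *Oper. Res. Lett.* **41**(4) 347–350.

Sherali, H. D., A. G. Hobeika, C. Jeenanunta. 2009. An optimal constrained pruning strategy for decision trees. *INFORMS J. Comput.* **21**(1) 49–61.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* **43**(3) 441–466.
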